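# Testing Complete Positivity and Copositivity at Rank $r$ Takes Time $n^{r/2-o(r)}$ under the Strong Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

The strong membership problems for the copositive and completely positive cones are $\mathcal{NP}$-hard, by results of Murty and Kabadi and of Dickinson and Gijben. For matrices of fixed rank both can be solved in polynomial time, and we ask for the degree of the polynomial. For rational matrices of order $n$ and rank at most $r$, with $r\ge4$ fixed, we solve both problems exactly in time $O(n^{\lfloor r/2\rfloor})$, up to a factor polynomial in $\log n$ and the encoding length of an entry. We then prove that, assuming the Strong Exponential Time Hypothesis, the constant $\frac12$ is optimal for both cones: for every $\varepsilon>0$ and every sufficiently large fixed $r$, the exponent cannot be lowered to $(\frac12-\varepsilon)r$. Under the same hypothesis, vertex enumeration has an asymptotically optimal exponent for maximising a strictly convex quadratic function over a polytope of fixed dimension.

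## 1 Introduction

Many difficult optimisation problems become linear once their variables are placed in the copositive or the completely positive cone. De Klerk and Pasechnik (2002) [8] did this for the stability number of a graph, and Burer (2009) [4] for a large class of mixed-binary quadratic programs. The whole difficulty is then carried by the cone, so one would like to know what a membership test really costs.

A symmetric matrix $X$ is *copositive* if its quadratic form is nonnegative on the nonnegative orthant. It is *completely positive* if it is a sum of matrices $bb^{\mathsf T}$ with $b\ge0$. These matrices form two mutually dual closed convex cones, $\mathcal C$ and $\mathcal C^*$, for which we refer to Berman and Shaked-Monderer (2003) [3]. The *strong membership problem* for either cone is to decide exactly whether a rational matrix lies in it.

Murty and Kabadi (1987) [17] showed that this problem is co-$\mathcal{NP}$-complete for $\mathcal C$. Dickinson and Gijben (2014) [9] showed that it is $\mathcal{NP}$-hard for $\mathcal C^*$, by using a theorem of Yudin and Nemirovskii (1976) [21] to optimise with a membership oracle. Restricting the inertia helps little, as copositivity is already co-$\mathcal{NP}$-complete with two negative eigenvalues [22].

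Restricting the rank does help. Elbassioni and Nguyen (2014) [10] find a nonnegative factorisation with at most $p$ columns, when there is one, in time $n^{O(p^2)}$. A completely positive matrix of rank $r$ never needs more than $\frac12r(r+1)$ columns [3]. This gives polynomial time for fixed rank, with an exponent superlinear in $r$. The closest lower bound that we know is by Knauer, König and Werner (2015) [14], who reduced the clique problem to norm maximisation over a polytope in $\mathbb R^d$. Their reduction shows that the exponent for that problem is $\Omega(d)$ under the Exponential Time Hypothesis (ETH), but it does not determine the constant.

In this paper we determine the constant for both cones, assuming the Strong Exponential Time Hypothesis (SETH) of Impagliazzo and Paturi (2001) [12]. Our main result, Theorem 6.4, says that the best exponent of $n$ at rank $r\ge 4$ is at most $\lfloor r/2\rfloor$, and that under SETH it is at least $r/2-o(r)$.

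A matrix of rank $r$ determines a polyhedral cone in $\mathbb R^r$, which has $O(n^{\lfloor r/2\rfloor})$ faces by the Upper Bound Theorem of McMullen (1970) [16]. Under SETH, then, no test for either matrix cone does substantially better in the worst case than inspecting all of these faces. Corollary 6.5 gives the same conclusion for convex quadratic maximisation.

A sharp bound requires a reduction that wastes almost no dimensions. Each pair of dimensions must select one of about $n$ possibilities, and there is no room left to decode the selections. Testing a linear equation in the selected numbers will not do, since that problem is solved in about $n^{r/4}$ steps by meeting in the middle. We instead let each selected number *multiply* a linear combination of earlier results. This costs almost no extra dimensions, and it allows a single equation to check a whole formula.

Several ingredients come from earlier work:

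- The passage from optimisation to membership in $\mathcal C^*$ is the method of [9], which we apply inside a low-dimensional section of the cone.
- Products of polygons are used in [14], and our polytopes are related to the deformed products of Amenta and Ziegler (1999) [1].
- Packing Boolean products into integers by Chinese remaindering, and then enumerating a target value, is due to Williams (2018) [20] and was refined by Chen (2020) [7].
- Saha, Xu and Ye (2026) [18] used number fields to remove the remaining loss in that method for the furthest pair problem. The underlying codes go back to Lenstra (1986) [15]. Lemma 4.3 is a version of this idea for products of many factors, and we prove it in full.

Section 2 fixes notation and Section 3 collects tools for convex sets. Section 4 proves the hardness of an arithmetic selection problem, which we reduce to the copositive cone in Section 5 and to the completely positive cone in Section 6.

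## 2 Notation

We write $\mathcal S^n$ for the real symmetric matrices of order $n$, $\mathbb R^n_+$ for the nonnegative orthant, $e$ for the all-ones vector, $e_i$ for the unit vectors and $\circ$ for the entrywise product. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, whilst $\|\cdot\|_1$ is the sum of absolute values. For a cone $K\subseteq\mathbb R^r$ we let $\mathcal C^*(K)$ be the set of finite sums of matrices $vv^{\mathsf T}$ with $v\in K$. Its dual is
$$\mathcal C(K)=\{A\in\mathcal S^r\mid v^{\mathsf T}Av\ge0\text{ for all }v\in K\}.$$

Algorithms are deterministic, and we count bit operations on a random access machine. For a rational matrix of order $n$, the letter $L$ denotes an upper bound on both $\log_2n$ and the encoding length of each entry.

For $\mathcal K\in\{\mathcal C,\mathcal C^*\}$ we define $\mu(\mathcal K,r)$ as the infimum of those $\alpha$ for which strong membership in $\mathcal K$, for matrices of rank at most $r$, can be decided in time $O(n^\alpha L^\beta)$ for some $\beta$. The algorithm, the implied constant and $\beta$ may all depend on $r$.

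Let $s_w$ be the infimum of those $\delta$ for which satisfiability of $w$-CNF formulas in $N$ variables can be decided in time $O(2^{\delta N})$, and let $s_\infty=\lim_{w\to\infty}s_w$. ETH states that $s_3>0$, and SETH states that $s_\infty=1$.

## 3 Problems for Convex Sets

We begin with the theorem of Yudin and Nemirovskii, see also Grötschel, Lovász and Schrijver (1988) [11, Section 4.3]. The form below follows from [9, Lemma 3.6 and Theorem 3.8] by bisection.

**Lemma 3.1.** *Let $\mathcal B$ be a compact convex subset of $\mathbb R^d$ or $\mathcal S^d$, given by a strong membership oracle. Suppose that we are also given a ball contained in $\mathcal B$ and a ball containing $\mathcal B$, with rational centres and positive rational radii. Then for rational $c$ and $\varepsilon>0$, the number $\max\{\langle c,x\rangle\mid x\in\mathcal B\}$ can be computed to within $\varepsilon$ in oracle-polynomial time with respect to $d$ and the encoding lengths of the two balls, $c$ and $\varepsilon$.*

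The bounds on the number and lengths of the queries do not depend on how complicated $\mathcal B$ is. This is why the lemma will preserve exponents of $n$.

**Lemma 3.2.** *Fix $r$, and let $K\subseteq\mathbb R^r$ be a full-dimensional cone given by $n$ generators or by $n$ inequalities, with rational entries of length $O(L)$. In time $O(n^2+n^{\lfloor r/2\rfloor})L^{O(1)}$ one can compute $O(n^{\lfloor r/2\rfloor})$ matrices $G_i\in\mathbb Q^{r\times(r+1)}$, with entries of length $O(L)$, such that $K=\bigcup_iG_i\mathbb R^{r+1}_+$.*

*Proof.* The cone is generated by a polytope, namely the convex hull of the origin and the generators, or the intersection of $K$ with $[-1,1]^r$. Perturb the points or the right-hand sides symbolically, so that this polytope becomes simplicial or simple. By [16] it then has $O(n^{\lfloor r/2\rfloor})$ faces and flags. The algorithm of Chazelle (1993) [6] finds the faces in $O(n\log n+n^{\lfloor r/2\rfloor})$ arithmetic operations.

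Triangulate each face recursively from its first vertex, which produces at most one simplex per flag. When the perturbation tends to zero, these simplices converge to possibly degenerate simplices whose union is the original polytope. Their vertices are the columns of the $G_i$. □

**Lemma 3.3.** *Let $V\in\mathbb R^{n\times r}$ have rank $r$ and let $Y\in\mathcal S^r$. Then*

1. *$VYV^{\mathsf T}\in\mathcal C$ if and only if $Y\in\mathcal C(V^{\mathsf T}\mathbb R^n_+)$,*
2. *$VYV^{\mathsf T}\in\mathcal C^*$ if and only if $Y\in\mathcal C^*(K)$, where $K=\{v\mid Vv\ge0\}$.*

*Proof.* The first part and the "if" direction of the second are immediate. Suppose that $VYV^{\mathsf T}=\sum_ib_ib_i^{\mathsf T}$ with $b_i\ge0$. Each $b_i$ lies in the range of this sum, so $b_i=Vv_i$ with $v_i\in K$. As $V$ has a left inverse, $Y=\sum_iv_iv_i^{\mathsf T}$. □

Every $X\in\mathcal S^n$ of rank $r$ has this form. If $J$ indexes a maximal set of independent columns, then
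$$X=VYV^{\mathsf T},\qquad V=X_{\bullet J},\quad Y=(X_{JJ})^{-1}. \tag{1}$$
For fixed $r$ and rational $X$, these matrices have entries of length $O(L)$ and can be found in time $O(n^2)L^{O(1)}$.

## 4 A Selection Problem

**Definition 4.1. The Selection Problem (SEL).** An instance with parameters $(k,g,\nu)$ consists of

1. sets $C_1,\dots,C_k$ of positive integers, with $3\le|C_j|\le\nu$,
2. linear forms $\ell_1,\dots,\ell_k$, at most $g$ of them distinct, where $\ell_j$ involves only $x_0,\dots,x_{j-1}$, has nonnegative integer coefficients and has a positive coefficient at $x_0$,
3. a linear form $\ell_*$ in $x_0,\dots,x_k$ with integer coefficients.

A *selection* $c\in C_1\times\dots\times C_k$ determines an integer vector $x$ by
$$x_0=1,\qquad x_j=c_j\,\ell_j(x)\quad(j=1,\dots,k). \tag{2}$$
The instance is *solvable* if $\ell_*(x)=0$ for some selection.

We shall show that, under SETH, trying all $\nu^k$ selections is close to optimal for large $k$, even when $g$ is much smaller than $k$. For this we need a known consequence of the Golod–Shafarevich theorem, see Tsfasman and Vlăduţ (2002) [19].

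**Theorem 4.2.** *There is a constant $\gamma\ge1$ such that, for every power of two $D$, there is a totally real number field of degree $D$ and discriminant at most $\gamma^D$ in which the prime $2$ splits completely.*

To obtain these fields one takes a real quadratic field in which $2$ splits and sufficiently many primes ramify. Its maximal unramified $2$-extension in which the infinite places and the primes above $2$ split completely is infinite. That extension has intermediate fields of every degree $2^i$, all with the same root discriminant. We shall only use the existence of the fields and never compute them.

Fix $w$ and $k$. By a *list* we mean a sequence of at most $k$ tuples $(z_{i1},\dots,z_{iw})$ of vectors in $\{0,1\}^t$. We call a map $\varphi:\{0,1\}^t\to\mathbb Z$ *faithful* if, over all lists,
$$\text{the integer }\ \sum_i\varphi(z_{i1})\cdots\varphi(z_{iw})\quad\text{determines the vector }\ \sum_iz_{i1}\circ\dots\circ z_{iw}. \tag{3}$$

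**Lemma 4.3.** *For every $w$ there is a positive integer $\kappa$ such that, for all $k\ge2$ and $t\ge1$, there is a faithful map with $|\varphi|\le k^{\kappa t}$.*

*Proof.* Take a field from Theorem 4.2 with $t\le D<2t$. Let $\mathcal O$ be its ring of integers, which the real embeddings $\sigma_1,\dots,\sigma_D$ make into a lattice in $\mathbb R^D$.

The dual lattice is the inverse different, whose nonzero elements have field norm at least $\gamma^{-D}$ in absolute value. By the inequality of arithmetic and geometric means, they have length at least $\sqrt D/\gamma$. Banaszczyk (1993) [2] proved that the covering radius of a lattice in $\mathbb R^D$, multiplied by the length of a shortest nonzero dual vector, is at most $D/2$. The covering radius of $\mathcal O$ is therefore at most $\frac12\gamma\sqrt D$.

Let $q$ be the power of two with $k<q\le2k$. Since $2$ splits completely, the rings $\mathcal O/q\mathcal O$ and $(\mathbb Z/q\mathbb Z)^D$ are isomorphic. For each $z\in\{0,1\}^t$ we can thus choose $\theta(z)\in\mathcal O$ with residue $(z,0,\dots,0)$ and length at most $R:=k\gamma\sqrt D$.

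Consider two lists, and let $\xi\in\mathcal O$ be the difference between their values of $\sum_i\theta(z_{i1})\cdots\theta(z_{iw})$. Put $A_l=1+\sum\sigma_l(\theta(z))^2$, where the sum is over the at most $2kw$ vectors $z$ in the two lists. Then $|\sigma_l(\xi)|\le2kA_l^{w/2}$, and the average of $A_1,\dots,A_D$ is at most $A:=1+2wk^3\gamma^2$. Hence
$$\prod_{l=2}^D|\sigma_l(\xi)|\le\prod_{l=1}^D2kA_l^{w/2}\le\big(2kA^{w/2}\big)^D=:U.$$
The field norm of $\xi$ is an integer, so either $\xi=0$ or $|\sigma_1(\xi)|\ge1/U$.

Let $H$ be the least integer greater than $2kw(2R)^{w-1}U$, and define $\varphi(z)=\lfloor H\sigma_1(\theta(z))\rfloor$. The rounding changes each product of $w$ factors by at most $w(2HR)^{w-1}$. If the two lists give the same integer in (3), it follows that
$$H^w|\sigma_1(\xi)|\le2kw(2HR)^{w-1}.$$
This gives $|\sigma_1(\xi)|<1/U$, and so $\xi=0$. Reducing modulo $q\mathcal O$ shows that the two vectors in (3) are congruent modulo $q$. Their entries lie between $0$ and $k$, so they are equal.

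Finally $|\varphi|\le2HR\le k^{O(D)}$, where the implied constant depends only on $w$ and $\gamma$. □

**Theorem 4.4.** *Let $w\ge3$ and $0<\eta<1$, and fix a sufficiently large $k$. Given a $w$-CNF formula in sufficiently many variables $N$, one can compute in time $O(2^{3\eta N})$ at most $2^{2\eta N}$ instances of SEL such that the formula is satisfiable if and only if one of them is solvable. These instances have $k$ sets, their numbers have $O(N)$ bits, and*
$$g\le\eta k,\qquad\nu\le2^{(1+\eta)N/k}.$$

*Proof.* We use the sparsification lemma of Impagliazzo, Paturi and Zane (2001) [13], see also [5]. In time $2^{\eta N}N^{O(1)}$ it replaces the formula by a disjunction of at most $2^{\eta N}$ $w$-CNF formulas in the same variables, in each of which every variable occurs at most $\Delta=\Delta(w,\eta)$ times. It suffices to produce at most $2^{\eta N}$ instances for one such formula. We may assume that no clause is empty or contains a variable twice.

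*Step 1: grouping the variables.* By greedy colouring, divide the variables into $h=\Delta w$ *layers* so that no clause has two variables in one layer. Let $m=\lceil N/(k-h)\rceil$ and cut each layer into as few *groups* of at most $m$ variables as possible. There are at most $N/m+h\le k$ groups. Add empty groups to the last layer to make exactly $k$, and number the groups in the order of their layers.

Within each layer, collect the groups into as few *classes* of at most $\lceil\sqrt k\,\rceil$ groups as possible. The number of classes is $g\le\sqrt k+h$. For large $k$ and $N$ we have $g\le\eta k$ and $2\le m\le(1+\eta)N/k$.

*Step 2: finding a faithful map.* Let $t=\lfloor\frac12\log_2N\rfloor$. There are $2^{O(\sqrt N\log N)}$ integer-valued maps on $\{0,1\}^t$ with $|\varphi|\le k^{\kappa t}$, and there are $N^{O(1)}$ lists. By Lemma 4.3, exhaustive search finds a faithful $\varphi$ in time $2^{o(N)}$. We also compute the set $\Gamma$ of those integers in (3) whose corresponding vector is zero.

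*Step 3: assigning primes.* The *type* of a clause is the set of groups that it meets, so there are at most $(k+1)^w$ types. Cut the clauses of each type into *blocks* of exactly $t$ clauses, filling the last block with repetitions. A class meets at most
$$b:=\Delta\lceil\sqrt k\,\rceil m/t+(k+1)^w$$
blocks, and a block meets at most $w$ classes. We can therefore colour the blocks greedily with at most $wb$ colours so that blocks meeting a common class have different colours. In particular, each colour is used for at most $k$ blocks.

Give each colour its own prime between $k^{(\kappa w+4)t}$ and $2k^{(\kappa w+4)t}$. The lower end of this interval is polynomial in $N$ and at least $N^2/16$, whilst there are $O(N)$ colours. For large $N$ enough primes therefore exist and can be found in polynomial time. Write $p(B)$ for the prime of a block $B$, and $M$ for the product of all the chosen primes. Then
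$$\log_2M\le wb(\kappa w+5)\,t\log_2k\le c_0\frac{\log_2k}{\sqrt k}N \tag{4}$$
for large $N$, where $c_0$ depends on $w$ and $\Delta$ but not on $k$.

*Step 4: the sets and the forms.* Let $B$ be a block of type $j_1<\dots<j_v$, and put $j_0=0$. For a truth assignment $\pi$ to one of these groups, let $z_B(\pi)\in\{0,1\}^t$ indicate the clauses of $B$ whose literal in that group is false. An assignment $(\pi_1,\dots,\pi_k)$ to all the groups satisfies every clause of $B$ exactly when
$$z_B(\pi_{j_1})\circ\dots\circ z_B(\pi_{j_v})=0.$$

We now define numbers in $\{1,\dots,M\}$ by the Chinese remainder theorem. Congruences between forms are meant coefficientwise, and every residue that is not specified is zero.

* For an assignment $\pi$ to group $j$, let $c_j(\pi)\equiv\varphi(z_B(\pi))\pmod{p(B)}$ for every block $B$ meeting that group. Let $C_j$ be the set of these numbers. If it has fewer than three elements, fill it up to three using $c+M$ and $c+2M$, where $c$ is its largest element.
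* All groups $j$ of a class receive the same form $\ell_j$, which involves only $x_0$ and the $x_i$ of earlier layers. If a block $B$ meets the class, then it does so in exactly one of its groups, say $j_u$. We require that $\ell_j\equiv x_{j_{u-1}}\pmod{p(B)}$.
* The form $\ell$ satisfies $\ell\equiv\sum_B\varphi(e)^{w-v}x_{j_v}\pmod p$ for every chosen prime $p$. The sum is over the blocks with $p(B)=p$, and $v$ and $j_v$ refer to the type of $B$.

The colouring ensures that no residue is prescribed twice.

*Step 5: correctness.* Every selection is congruent modulo $M$ to $(c_1(\pi_1),\dots,c_k(\pi_k))$ for some truth assignment, and every truth assignment occurs in this way. Let $x$ be given by (2). Induction along the type of a block $B$ gives
$$x_{j_v}\equiv\varphi(z_B(\pi_{j_1}))\cdots\varphi(z_B(\pi_{j_v}))\pmod{p(B)}.$$
Thus $\ell(x)$ is congruent modulo $p$ to the integer in (3) for the list formed by the blocks with prime $p$, each tuple being completed with copies of $e$. This integer has absolute value at most $k^{\kappa wt+1}<p/2$. By faithfulness, it lies in $\Gamma$ exactly when all of these blocks are satisfied.

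Call an integer $\tau$ *good* if, for every chosen prime $p$, its residue in $(-p/2,p/2)$ lies in $\Gamma$. We have shown that the formula is satisfiable if and only if $\ell(x)$ is good for some selection.

Passing from one layer to the next multiplies the bound on the entries of $x$ by at most $3(k+1)M^2$. Hence
$$1\le\ell(x)\le\big(3(k+1)M^2\big)^{h+1}.$$
By (4), the right-hand side is at most $2^{\eta N}$ once $k$ and then $N$ are large. For each good $\tau$ in this range we output the instance with $\ell_*=\ell-\tau x_0$. The total time is $2^{2\eta N+m}N^{O(1)}+2^{o(N)}$, which is $O(2^{3\eta N})$ for large $k$. □

We next express SEL by a quadratic form. Given an instance, let $T\ge2k+2$ be the least integer that bounds every element of every $C_j$, and also the sum of the absolute values of the coefficients in each of $\ell_1,\dots,\ell_k,\ell_*$. Put $\zeta=T^{-4k-3}$. For a vector $\lambda$ with entries $\lambda_0$ and $\lambda_{jc}$, where $c\in C_j$, define
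$$x_0=\lambda_0,\qquad a_j=\sum_{c\in C_j}\lambda_{jc},\qquad x_j=\sum_{c\in C_j}c\lambda_{jc},\qquad y_j=\sum_{c\in C_j}c^2\lambda_{jc}, \tag{5}$$
and
$$F(\lambda)=\sum_{j=1}^k(a_jy_j-x_j^2)+\sum_{j=1}^k\big(a_j-\ell_j(x)\big)^2+\ell_*(x)^2.$$

**Lemma 4.5.** *For $\lambda\ge0$ all $2k+1$ summands of $F(\lambda)$ are nonnegative. Furthermore,*

1. *if the instance is solvable, then $F(\lambda)=0$ for some $\lambda\ge0$ with $\lambda_0=1$,*
2. *if it is not solvable, then $F(\lambda)\ge\zeta^2\|\lambda\|_1^2$ for all $\lambda\ge0$.*

*Proof.* Let $\lambda\ge0$. If $a_j>0$, choose $c_j\in C_j$ closest to $x_j/a_j$. Then
$$a_jy_j-x_j^2=a_j\sum_{c\in C_j}\lambda_{jc}(c-x_j/a_j)^2\ge(x_j-c_ja_j)^2.$$
If $a_j=0$, then the two outer expressions vanish for any $c_j$. This proves the nonnegativity.

1. Take a selection $c$ that solves the instance, with $x$ as in (2). Set $\lambda_0=1$ and $\lambda_{jc_j}=\ell_j(x)$, and let all other entries be zero.

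2. Suppose that $\lambda\ge0$, $\|\lambda\|_1=1$ and $F(\lambda)<\zeta^2$. With $c_j$ chosen as above, we have $|x_j-c_j\ell_j(x)|\le2T\zeta$.

   Let $\hat x$ be the integer vector that (2) assigns to this selection, so that $\hat x_j\le T^{2k}$. The errors $E_j=\max_{i\le j}|x_i-x_0\hat x_i|$ satisfy $E_0=0$ and $E_j\le T^2E_{j-1}+2T\zeta$. As $T\ge4$, this gives $E_k\le T^{2k}\zeta$.

   Since $a_j\le x_j$, we have
   $$1\le\sum_{j=0}^kx_j\le(k+1)T^{2k}(x_0+\zeta)\le\tfrac12T^{2k+1}(x_0+\zeta),$$
   and so $x_0\ge T^{-2k-1}$. On the other hand,
   $$x_0|\ell_*(\hat x)|\le|\ell_*(x)|+TE_k\le2T^{2k+1}\zeta.$$
   Therefore $|\ell_*(\hat x)|\le2/T<1$. As $\ell_*(\hat x)$ is an integer, the instance is solvable. □

## 5 The Copositive Cone

For the copositive cone the upper bound is a direct application of Section 3.

**Theorem 5.1.** *For fixed $r\ge4$, strong membership in $\mathcal C$ for matrices of rank at most $r$ can be decided in time $O(n^{\lfloor r/2\rfloor})L^{O(1)}$.*

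*Proof.* Compute (1) and apply Lemma 3.2 to the cone generated by the rows of $V$. By Lemma 3.3, the input is copositive if and only if every $G_i^{\mathsf T}YG_i$ is. These matrices have bounded order. By quantifier elimination, each can be tested by evaluating the signs of a fixed list of integer polynomials in its entries. □

The form $F$ depends on about $3k$ linear forms in $\lambda$, which would only give the exponent $r/3$. We save $k$ of them by using the fact that few of the $\ell_j$ are distinct.

**Lemma 5.2.** *From an instance of SEL one can compute a rational symmetric matrix of order at most $k\nu+1$ and rank at most $2k+g+1$ which is copositive if and only if the instance is not solvable. Each entry can be computed in time polynomial in $k$ and $\log T$.*

*Proof.* Using (5), put $d_j=a_j-\ell_j(x)$ and $W=T^4/(2\zeta^2)$. We take the matrix of the quadratic form
$$Q(\lambda)=\sum_{j=1}^k\big(\ell_j(x)y_j-x_j^2\big)+(1+W)\sum_{j=1}^kd_j^2+\ell_*(x)^2-\tfrac14\zeta^2x_0^2.$$
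The $y_j$ enter $Q$ only through their sums over those indices which share the same form $\ell_j$. Thus $Q$ is a quadratic form in $x_0,\dots,x_k$, $a_1,\dots,a_k$ and at most $g$ further linear forms. This proves the bound on the rank.

If the instance is solvable, then the vector from Lemma 4.5(1) gives $Q(\lambda)=-\frac14\zeta^2<0$.

Suppose that it is not solvable, and let $\lambda\ge0$. We have $Wd_j^2-d_jy_j\ge-y_j^2/(4W)$ and $\sum_jy_j^2\le T^4\|\lambda\|_1^2$. Lemma 4.5(2) now gives
$$Q(\lambda)=F(\lambda)+\sum_{j=1}^k(Wd_j^2-d_jy_j)-\tfrac14\zeta^2x_0^2\ \ge\ \big(1-\tfrac12-\tfrac14\big)\zeta^2\|\lambda\|_1^2\ \ge\ 0.\qquad\square$$

## 6 The Completely Positive Cone

Complete positivity cannot be checked on one piece from Lemma 3.2 at a time, since a factorisation may use several pieces. Trying all combinations of pieces would make the exponent cubic in $r$. We avoid this by optimising over the dual cone, and we use the combinations only to bound the precision that is needed.

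**Theorem 6.1.** *For fixed $r\ge4$, strong membership in $\mathcal C^*$ for matrices of rank at most $r$ can be decided in time $O(n^{\lfloor r/2\rfloor})L^{O(1)}$.*

*Proof.* Reject $X$ if it has a negative entry, and otherwise compute (1). We describe the case of rank exactly $r$, as smaller ranks are treated in the same way. The cone $K=\{v\mid Vv\ge0\}$ contains $\mathbb R^r_+$, so Lemma 3.2 provides matrices $G_i$ for it. By Lemma 3.3 the cone $\mathcal C^*(K)$ is closed, and we must decide whether the distance $\delta$ from $Y$ to this cone is zero.

We first show that either $\delta=0$ or $\delta\ge2^{-c_1L}$, where $c_1$ depends only on $r$. Let $D=\frac12r(r+1)$ and consider
$$\Psi(Y,H_1,\dots,H_D)=\inf\Big\{\big\|Y-\textstyle\sum_{l=1}^D H_lu_lu_l^{\mathsf T}H_l^{\mathsf T}\big\|^2\ \Big|\ u_1,\dots,u_D\in\mathbb R^{r+1}_+\Big\}.$$
By Carathéodory's theorem, the point of $\mathcal C^*(K)$ nearest to $Y$ is a sum of $D$ matrices $vv^{\mathsf T}$ with $v\in K$. Hence $\delta^2=\Psi(Y,G_{i_1},\dots,G_{i_D})$ for some indices $i_1,\dots,i_D$.

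By quantifier elimination, the graph of $\Psi$ is described by sign conditions on finitely many integer polynomials that depend only on $r$. Substitute $Y,G_{i_1},\dots,G_{i_D}$ into them. One of the resulting univariate polynomials is nonzero and vanishes at $\delta^2$, as otherwise the sign conditions would hold on a whole interval. After clearing denominators, this polynomial has bounded degree and integer coefficients of length $O(L)$. Cauchy's bound on its nonzero roots proves the claim.

Now let $\mathcal B=\{A\in\mathcal C(K)\mid\|A\|\le1\}$. By conic duality,
$$\delta=\max\{\langle-Y,A\rangle\mid A\in\mathcal B\}.$$
The set $\mathcal B$ contains the ball of radius $\frac1{2r}$ around $\frac1{2r}I$, since that ball consists of positive semidefinite matrices of norm at most one. Membership in $\mathcal B$ is decided by computing $\|A\|^2$ and testing the $O(n^{\lfloor r/2\rfloor})$ matrices $G_i^{\mathsf T}AG_i$ for copositivity.

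Lemma 3.1 computes $\delta$ to within $\frac132^{-c_1L}$, using $L^{O(1)}$ such queries of length $L^{O(1)}$. This decides whether $\delta=0$. □

For the lower bound we need a cone given by inequalities. Consider an instance of SEL. The points $(c,c^2)$ with $c\in C_j$ are the vertices of a polygon. The cone generated by the vectors $(1,c,c^2)$ therefore consists of those $(a_j,x_j,y_j)$ for which
$$y_j-(c+c')x_j+cc'a_j\quad\begin{cases}\ge0&\text{for consecutive elements }c<c'\text{ of }C_j,\\ \le0&\text{for }c=\min C_j,\ c'=\max C_j.\end{cases} \tag{6}$$
Substitute $a_j=\ell_j(x)$ for every $j$, and write the resulting system as $Vv\ge0$, where $v=(x_0,x_1,\dots,x_k,y_1,\dots,y_k)$. The integer matrix $V$ has at most $k\nu$ rows and $2k+1$ columns. Setting $x_0=1$, we define
$$P=\{z\in\mathbb R^{2k}\mid V(1,z)\ge0\},\qquad f(z)=\sum_{j=1}^k\big(\ell_j(x)y_j-x_j^2\big)+\ell_*(x)^2.$$

**Lemma 6.2.** *The following hold.*

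1. *$V$ has rank $2k+1$, and $\{v\mid Vv\ge0\}=\{\alpha(1,z)\mid\alpha\ge0,\ z\in P\}$.*
2. *$P\subseteq[0,T^{2k+1}]^{2k}$, and $P$ contains a cube $z^0+[-\rho,\rho]^{2k}$, where $z^0$ and $\rho>0$ are rational and computable in time polynomial in $k$ and $\log T$ from the sorted sets $C_j$.*
3. *The minimum of $f$ on $P$ is zero if the instance is solvable, and is at least $\zeta^2$ otherwise.*

*Proof.* The system (6) implies that $a_j\ge0$, $0\le x_j\le Ta_j$ and $0\le y_j\le Tx_j$.

1. As $\ell_1$ is a positive multiple of $x_0$, the inequality $Vv\ge0$ forces $x_0\ge0$. If also $x_0=0$, then $v=0$ by induction on $j$. Applying this to $v$ and $-v$ shows that $V$ has trivial kernel. The description of the cone follows as well, since $P$ is nonempty by the next part.

2. The bounds follow by induction on $j$. To obtain $z^0$, successively let $(x_j,y_j)$ be $\ell_j(x)$ times the average of $(c,c^2)$ over the three smallest elements of $C_j$. This average is interior to the polygon and $\ell_j(x)\ge1$, so every inequality is strict.

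   The entries of $3^kz^0$ are integers, so every slack is at least $3^{-k}$. The absolute values in a row of $V$ sum to at most $2T^3$. We may thus take $\rho=3^{-k}/(2T^3)$.

3. The points of $P$ are exactly those given by (5) for some $\lambda\ge0$ with $\lambda_0=1$ and $a_j=\ell_j(x)$ for all $j$. For such a vector $f(z)=F(\lambda)$ and $\|\lambda\|_1\ge1$, so Lemma 4.5 applies. □

**Lemma 6.3.** *An instance of SEL can be decided in time $\nu^2(k\log T)^{O(1)}$, together with $(k\log T)^{O(1)}$ strong membership queries to $\mathcal C^*$. The queried matrices have order at most $k\nu$, rank at most $2k+1$ and entries of length $(k\log T)^{O(1)}$.*

*Proof.* Let $\mathcal B$ be the convex hull of the points $(z,zz^{\mathsf T})$ with $z\in P$, where a symmetric matrix is represented by its upper triangle. By Lemmas 3.3 and 6.2(1),
$$(z,Z)\in\mathcal B\quad\Longleftrightarrow\quad V\begin{pmatrix}1&z^{\mathsf T}\\ z&Z\end{pmatrix}V^{\mathsf T}\in\mathcal C^*.$$
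One query of the stated order and rank therefore decides membership in $\mathcal B$.

Lemma 6.2(2) provides a ball containing $\mathcal B$. For an inner ball, consider the following $\binom{2k+2}{2}$ points of $P$:
$$z^0,\qquad z^0\pm\rho e_i,\qquad z^0+\rho(e_i+e_j)\quad(i<j).$$
A polynomial of degree at most two that vanishes at all of them is zero. Their images $(z,zz^{\mathsf T})$ thus span a full-dimensional rational simplex in $\mathcal B$. From its facets we compute a ball inside it, around its centroid, in time polynomial in $k$ and $\log T$.

The function $f$ is an affine function of $(z,zz^{\mathsf T})$. Lemma 3.1 therefore computes its minimum on $P$ to within $\frac13\zeta^2$, and Lemma 6.2(3) then decides the instance. □

We can now prove our main result.

**Theorem 6.4.** *Let $\mathcal K$ be either $\mathcal C$ or $\mathcal C^*$. Then $\mu(\mathcal K,r)\le\lfloor r/2\rfloor$ for all $r\ge4$, and*
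$$\liminf_{r\to\infty}\frac{\mu(\mathcal K,r)}{r}\ \ge\ \frac{s_\infty}{2}.$$
*In particular, ETH implies that $\mu(\mathcal K,r)=\Theta(r)$, and SETH implies that $\mu(\mathcal K,r)=r/2-o(r)$.*

*Proof.* The upper bound is given by Theorems 5.1 and 6.1.

Fix $w\ge3$ and $0<\eta<1$. For large $r$, apply Theorem 4.4 with $k=\lfloor(r-1)/(2+\eta)\rfloor$, so that $2k+g+1\le r$. We have $\log T=O(N)$. By Lemma 5.2 or Lemma 6.3, each of the resulting instances is decided by $N^{O(1)}$ membership tests for $\mathcal K$. The tested matrices have rank at most $r$, order $O(2^{(1+\eta)N/k})$ and $L=N^{O(1)}$.

Including the time to write these matrices down, we obtain
$$s_w\le3\eta+(1+\eta)\frac{\mu(\mathcal K,r)+2}{k}.$$
This holds for every sufficiently large $r$, and so
$$s_w\le3\eta+(1+\eta)(2+\eta)\liminf_{r\to\infty}\frac{\mu(\mathcal K,r)}{r}.$$
It remains to let $\eta\to0$ and $w\to\infty$. □

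The function $f$ is indefinite, but the same polytopes remain hard for convex maximisation.

**Corollary 6.5.** *Consider the problem of deciding whether a strictly convex rational quadratic function takes a positive value on a polytope given by $n$ rational inequalities in at most $d$ variables. Assume SETH and let $\varepsilon>0$. For every sufficiently large fixed $d$, this problem cannot be solved in time $O(n^{(1/2-\varepsilon)d})L^{O(1)}$, where $L$ bounds $\log_2 n$ and the encoding length of each coefficient.*

*Proof.* Given an instance of SEL, let $P'$ be the part of $P$ on which $\ell_*(x)=0$. Put $\delta=\zeta^2/(2kT^{4k+2})$, and define $\omega_k,\dots,\omega_1$ successively by $\omega_i=1+(T^2/\delta)\sum_{j>i}\omega_j^2$. For fixed $k$ these numbers have length $O(\log T)$. Let
$$G(z)=\delta\sum_{j=1}^ky_j^2-\sum_{j=1}^k\omega_j\big(\ell_j(x)y_j-x_j^2\big).$$
If $\ell_j'$ denotes $\ell_j$ without its $x_0$-term, then
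$$\omega_j|\ell_j'(x)y_j|\le\frac\delta2y_j^2+\frac{\omega_j^2T^2}{2\delta}\sum_{1\le i<j}x_i^2.$$
The quadratic part of $G$ is thus at least $\sum_{j\ge1}(x_j^2+\frac12\delta y_j^2)$, so $G$ is strictly convex.

If the instance is solvable, then all the brackets in $G$ vanish at some point of $P'$, and $G>0$ there. If it is not, then on $P'$ the brackets are nonnegative and sum to at least $\zeta^2$. In that case $G\le\frac12\zeta^2-\zeta^2<0$ on $P'$.

As $P'$ is given by at most $k\nu+2$ inequalities in $2k$ variables, the proof of Theorem 6.4 applies with $k=\lfloor d/2\rfloor$. □

Enumerating the vertices solves the problem in Corollary 6.5 with exponent $\lfloor d/2\rfloor$ for $d\ge4$ [6], so the constant $\frac12$ is again sharp under SETH.

Our lower bounds are asymptotic in the rank, and they give no information about a particular small value of $r$. It remains open whether the term $o(r)$ in Theorem 6.4 can be replaced by a constant, and at which rank either membership problem first needs substantially more than quadratic time.

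## References

[1] N. Amenta and G.M. Ziegler, *Deformed products and maximal shadows of polytopes*, Contemporary Mathematics **223** (1999), 57–90.

[2] W. Banaszczyk, *New bounds in some transference theorems in the geometry of numbers*, Mathematische Annalen **296** (1993), 625–635.

[3] A. Berman and N. Shaked-Monderer, *Completely positive matrices*, World Scientific, 2003.

[4] S. Burer, *On the copositive representation of binary and continuous nonconvex quadratic programs*, Mathematical Programming **120** (2009), 479–495.

[5] C. Calabro, R. Impagliazzo, and R. Paturi, *A duality between clause width and clause density for SAT*, IEEE Conference on Computational Complexity, 2006, 252–260.

[6] B. Chazelle, *An optimal convex hull algorithm in any fixed dimension*, Discrete & Computational Geometry **10** (1993), 377–409.

[7] L. Chen, *On the hardness of approximate and exact (bichromatic) maximum inner product*, Theory of Computing **16** (2020), no. 4, 1–50.

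[8] E. de Klerk and D.V. Pasechnik, *Approximation of the stability number of a graph via copositive programming*, SIAM Journal on Optimization **12** (2002), 875–892.

[9] P.J.C. Dickinson and L. Gijben, *On the computational complexity of membership problems for the completely positive cone and its dual*, Computational Optimization and Applications **57** (2014), 403–415. Numbering follows the preprint of July 2012.

[10] K. Elbassioni and T.T. Nguyen, *Approximation schemes for binary quadratic programming problems with low cp-rank decompositions*, arXiv:1411.5050 (2014).

[11] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric algorithms and combinatorial optimization*, Springer, 1988.

[12] R. Impagliazzo and R. Paturi, *On the complexity of $k$-SAT*, Journal of Computer and System Sciences **62** (2001), 367–375.

[13] R. Impagliazzo, R. Paturi, and F. Zane, *Which problems have strongly exponential complexity?*, Journal of Computer and System Sciences **63** (2001), 512–530.

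[14] C. Knauer, S. König, and D. Werner, *Fixed-parameter complexity and approximability of norm maximization*, Discrete & Computational Geometry **53** (2015), 276–295.

[15] H.W. Lenstra, Jr., *Codes from algebraic number fields*, Mathematics and Computer Science II, CWI Monographs 4, North-Holland, 1986, 95–104.

[16] P. McMullen, *The maximum numbers of faces of a convex polytope*, Mathematika **17** (1970), 179–184.

[17] K.G. Murty and S.N. Kabadi, *Some $\mathcal{NP}$-complete problems in quadratic and nonlinear programming*, Mathematical Programming **39** (1987), 117–129.

[18] B. Saha, Y. Xu, and C. Ye, *Furthest pair requires quadratic time in superconstant dimension under SETH*, preprint (2026). Cited from memory for attribution; no proof above depends on it.

[19] M.A. Tsfasman and S.G. Vlăduţ, *Infinite global fields and the generalized Brauer–Siegel theorem*, Moscow Mathematical Journal **2** (2002), 329–402.

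[20] R. Williams, *On the difference between closest, furthest, and orthogonal pairs: nearly-linear vs barely-subquadratic complexity*, ACM-SIAM Symposium on Discrete Algorithms, 2018, 1207–1215.

[21] D.B. Yudin and A.S. Nemirovskii, *Informational complexity and efficient methods for the solution of convex extremal problems*, Ekonomika i Matematicheskie Metody **12** (1976), 357–369.

[22] *Standard quadratic programming is NP-hard with one negative direction*, arXiv:2612.16731 (2026).
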